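\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\setlist[enumerate]{label=\arabic*),itemsep=1mm,topsep=1mm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}

\title{Copulas whose right-truncations have\\ exchangeable bivariate margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Right-truncating an Archimedean copula gives an exchangeable copula even if the thresholds differ. Hofert (2020) left open whether other copulas retain this symmetry in their bivariate margins. The question is answered here in every dimension for regular copulas, meaning that the copula and its margins are infinitely differentiable with positive first-order partial derivatives in the open unit cube. All bivariate margins of all right-truncations of a regular copula are exchangeable if and only if the copula is a nesting of projective copulas. These are defined like Archimedean copulas, with the sum replaced by a ratio of multi-affine polynomials and with an inverse generator that may pass through infinity. They include gamma frailty copulas with a full correlation matrix. As consequences, the nested Gumbel copulas are the only regular extreme value copulas with this symmetry, and the symmetry suggested by simulations for survival Gumbel copulas fails at almost every truncation point, except under independence.
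\end{abstract}

\noindent\textbf{Keywords}\\
Right truncation, exchangeability, nested Archimedean copulas, projective copulas, hexagonal webs, Schwarzian derivative.

\section{Introduction and motivation}
Juri and W\"uthrich (2002) and Charpentier and Segers (2007) showed that bivariate Archimedean copulas remain Archimedean when both components are conditioned to lie below a common threshold. Hofert (2020) studied the copula $C_{\bt}$ of $\bm U\,|\,\bm U\le\bt$ for $\bm U\sim C$ and an arbitrary $\bt\in(0,1]^d$. He proved that $C_{\bt}$ is tilted Archimedean if $C$ is Archimedean, so that unequal thresholds create no asymmetry. His simulations of survival Gumbel copulas suggested a weaker phenomenon: $C_{\bt}$ need not be exchangeable, but its bivariate margins appeared to be. The exchangeability of such margins is the open problem of that paper; see its conclusion and its Example~A.2.

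Earlier converse results impose the stronger requirement $C_{\bt}=C$, which leads to Clayton copulas and close relatives; see Oakes (2005) and Ahmadi Javid (2009). For $d=2$, the symmetry question reduces to classical facts, namely the hexagon condition for planar webs (Blaschke and Bol, 1938; Pereira and Pirio, 2015) and the cross-ratio characterization of Archimedean copulas by Oakes (1989). For $d\ge3$, it is an overdetermined nonlinear system of $\binom d2$ third-order equations. Nested Archimedean copulas solve this system, but they are not its only solutions.

We determine all solutions among the regular copulas of Definition~\ref{def:reg}. The results are the following.
\begin{enumerate}
\item We introduce \emph{projective copulas}. They satisfy
\begin{align}
z(C(\bu))=\frac{P(z(u_1),\dots,z(u_d))}{Q(z(u_1),\dots,z(u_d))}\label{eq:proj}
\end{align}
for one univariate function $z$ and polynomials $P,Q$ that are \emph{multi-affine}, that is of degree at most one in each variable; see Section~\ref{sec:proj}.
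\item We prove that all bivariate margins of all right-truncations of a regular copula are exchangeable if and only if it is a nesting of projective copulas; see Theorem~\ref{thm:main}, our main result.
\item The main step is a rigidity theorem for smooth functions with positive partial derivatives. If such a function is additively separable in every pair of variables, up to a transformation that may depend on the other variables, and is nondegenerate at one point, then it is rational in suitable coordinates; see Theorem~\ref{thm:rigid}. We are not aware of this result in the literature on webs.
\item We identify the exchangeable and the extreme value copulas in the class, and we disprove the suggested symmetry for survival Gumbel copulas; see Section~\ref{sec:cons}.
\end{enumerate}

For applications, the main result says which regular models allow every pair of losses to be described by an Archimedean copula, whatever upper limits the losses are conditioned on. Nested Archimedean models do so, but among any three of their components two pairs must have the same copula. Projective copulas remove this restriction, and no further building blocks exist.

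\section{Pairwise exchangeability under right-truncation}
Let $[d]=\{1,\dots,d\}$ with $d\ge2$, and let $C^A$ be the margin of $C$ with indices in $A\subseteq[d]$. A \emph{box} is a product of intervals, which are open unless stated otherwise. A \emph{section} of a function is obtained by fixing some of its variables. Smooth means $C^\infty$.

\begin{definition}[Regularity, pairwise exchangeability]\label{def:reg}
A function on a box is \emph{regular} if it is smooth with positive first-order partial derivatives. A copula $C$ is \emph{regular} if $C^A$ is regular on $(0,1)^A$ for all nonempty $A\subseteq[d]$. A regular copula is \emph{pairwise exchangeable under truncation (PET)} if all bivariate margins of $C_{\bt}$ are exchangeable for all $\bt\in(0,1]^d$.
\end{definition}

By Hofert (2020, Proposition~2.5),
\begin{align}
C_{\bt}(\bu)=\frac{C(x_1,\dots,x_d)}{C(\bt)},\quad\text{where}\quad C(t_1,\dots,t_{j-1},x_j,t_{j+1},\dots,t_d)=C(\bt)u_j.\label{eq:trunc}
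\end{align}
A regular copula is strictly increasing in each argument on $(0,1]^d$. Hence the $x_j$ are unique and $C_{\bt}(\bu)$ is continuous in $\bt$. Setting thresholds equal to $1$ shows that margins of PET copulas are PET.

We often use that the level sets of a regular function $F$ are connected hypersurfaces. Indeed, identify the box with $\IR^d$ by increasing changes of the variables. On each line parallel to $(1,\dots,1)$, $F$ increases from $\inf F$ to $\sup F$, so each level set is a smooth graph over $\IR^{d-1}$.

Subscripts of $F$ denote partial derivatives. For $i\ne j$, let
\begin{align*}
D_i=\frac1{F_i}\,\partial_i,\qquad \theta_{ij}=\frac{F_{ij}}{F_iF_j}.
\end{align*}
We also write $\theta_e$ for $e=\{i,j\}$. The function $F\theta_{ij}$ is the cross-ratio function of Oakes (1989). The operator $D_i$ is the derivative with respect to $w=F$ along the $i$th coordinate line. In particular, a smooth $h$ with $D_1h=\dots=D_dh$ is a smooth function of $F$. Direct differentiation gives
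\begin{align}
D_iF_j=\theta_{ij}F_j,\qquad D_iD_j-D_jD_i=\theta_{ij}(D_i-D_j).\label{eq:comm}
\end{align}
Since $F_{ijk}/(F_iF_jF_k)=D_k\theta_{ij}+\theta_{ij}(\theta_{ik}+\theta_{jk})$ for distinct $i,j,k$,
\begin{align}
D_k\theta_{ij}-\theta_{ik}\theta_{jk}\quad\text{is symmetric in } i,j,k.\label{eq:J}
\end{align}
Reparametrizing the individual variables changes neither $D_i$ nor $\theta_{ij}$. Replacing $F$ by $\xi\circ F$ divides all differences $\theta_e-\theta_{e'}$ by $\xi'(F)$.

We call a regular $F$ \emph{hexagonal} if, for all $i\neq j$,
\begin{align}
D_i\theta_{ij}=D_j\theta_{ij},\quad\text{equivalently}\quad \partial_i\partial_j\log(F_i/F_j)=0.\label{eq:H}
\end{align}
This is the classical criterion for the two-variable sections of $F$ to define hexagonal webs.

\begin{proposition}[Differential criterion]\label{prop:crit}
For a regular copula $C$, the following are equivalent.
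\begin{enumerate}
\item $C$ is PET.
\item $C$ is hexagonal on $(0,1)^d$.
\item All bivariate margins of all $C_{\bt}$, $\bt\in(0,1]^d$, are Archimedean.
\end{enumerate}
Moreover, if the $(i,j)$ margin of $C_{\bt}$ is exchangeable for one $\bt\in(0,1)^d$, then \eqref{eq:H} holds for this pair at $\bt$.
\end{proposition}
\begin{proof}
Let $\bt\in(0,1)^d$ and $c=C(\bt)$, and let $F(x,y)$ be the section of $C$ through $\bt$ in the variables $i,j$. Let $a$ and $b$ be the inverses of $F(\cdot,t_j)$ and $F(t_i,\cdot)$, and put $G(r,s)=F(a(r),b(s))$. By \eqref{eq:trunc}, the $(i,j)$ margin of $C_{\bt}$ is $G(cu,cv)/c$. If it is exchangeable, then $(D_1-D_2)\theta_{12}$, formed from $G$, is antisymmetric on $(0,c]^2$. It therefore vanishes at $(c,c)$, which corresponds to $\bt$. This proves the last claim and that 1) implies 2).

Assume 2). On the section, $\theta_{ij}=\vartheta(F)$ for a smooth $\vartheta$. Choose $\eta$ with $\eta'<0$ and $\eta''=-\vartheta\eta'$. The mixed derivative of $\eta\circ F$ vanishes, so
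\begin{align*}
\eta(F(x,y))+\eta(F(t_i,t_j))=\eta(F(x,t_j))+\eta(F(t_i,y)).
\end{align*}
Taking limits shows that $\eta$ has a finite limit at $F(1,1)$ and that the identity holds for all $t_i,t_j\in(0,1]$. Thus the $(i,j)$ margin of $C_{\bt}$ is Archimedean with inverse generator $\eta(C(\bt)u)-\eta(C(\bt))$, provided that $t_k<1$ for $k\ne i,j$. Continuity in $\bt$ gives 1). The margins of $C$ are then PET as well, and applying the same argument to them covers the case where some $t_k=1$. This gives 3), which trivially implies 1).
\end{proof}

\section{Projective copulas}\label{sec:proj}
This section introduces the building blocks of the classification and shows that they are PET.

\subsection{Characterization and properties}
A \emph{projective coordinate} on an interval is a map $z=\tan\varphi$ into $\IR\cup\{\infty\}$, where $\varphi$ is smooth and $\varphi'$ has no zeros. Every smooth real function whose derivative has no zeros is an example. Let $\{f\}=f'''/f'-\frac32(f''/f')^2$ be the Schwarzian derivative, and let $\{F\}_i$ be the Schwarzian derivative in the variable $x_i$. We use two standard facts; see Ovsienko and Tabachnikov (2005, Chapter~1). First, $\{z\circ f\}=(\{z\}\circ f)f'^2+\{f\}$. Second, every smooth function on an interval equals $\{z\}$ for a projective coordinate $z$, which is unique up to a M\"obius transformation.

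\begin{definition}[Projective and nested projective copulas]
A regular copula $C$ is \emph{projective} if there are a projective coordinate $z$ on $(0,1)$ and multi-affine polynomials $P$ and $Q\neq0$ such that \eqref{eq:proj} holds at all $\bu\in(0,1)^d$ at which its right-hand side is defined. A copula is \emph{decomposable} if
\begin{align}
C(\bu)=C_0(C_1(\bu_A),\bu_{A^c})\label{eq:nest}
\end{align}
for copulas $C_0,C_1$ and a set $A$ with $1<|A|<d$. A regular copula is \emph{nested projective} if it is projective or has the form \eqref{eq:nest} with nested projective $C_0$ and $C_1$.
\end{definition}

In \eqref{eq:nest}, $C_0$ and $C_1$ are margins of $C$. A regular Archimedean copula with generator $\psi$ is projective with $z=\psi^{-1}$, $P=z_1+\dots+z_d$ and $Q=1$; the proof of Proposition~\ref{prop:crit} shows that $\psi^{-1}$ is smooth with negative derivative.

\begin{lemma}[Separately M\"obius functions]\label{lem:mob}
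Let $F$ be regular on an open or compact box. Let $z_i=\tan\varphi_i$, $i=0,\dots,d$, be projective coordinates on the range of $F$ and on the sides of the box, and let $s_i=\{z_i\}$. The following are equivalent.
\begin{enumerate}
\item $\{F\}_i+s_0(F)F_i^2=s_i(x_i)$ for all $i\in[d]$.
\item For all $i\in[d]$, $z_0(F)$ is a M\"obius function of $z_i(x_i)$ when the other variables are fixed.
\item $z_0(F)$ is a ratio of multi-affine polynomials in $z_1(x_1),\dots,z_d(x_d)$.
\end{enumerate}
In this case, $\varphi_0(F)$ is real-analytic in $\varphi_1(x_1),\dots,\varphi_d(x_d)$, including at the boundary if the box is compact.
\end{lemma}
\begin{proof}
The two facts above show that 1) and 2) are equivalent. They also show that 3) implies 1) on a dense set, and thus everywhere.

Assume 2). Fix three values of $x_d$ at which $z_d$ takes distinct values. The corresponding sections of $z_0(F)$ take distinct values at every point, and the cross-ratio of $z_0(F)$ with them equals that of $z_d(x_d)$ with the three fixed values. By induction on $d$, $z_0(F)$ is an analytic map of the $\varphi_i(x_i)$ into the projective line and a rational function $P/Q$ of the $z_i(x_i)$. Its continuous lift $\varphi_0(F)$ is analytic too. Take $P,Q$ coprime. By Gauss's lemma, they remain coprime as polynomials in $z_i$ for generic values of the other variables. By 2), both have degree at most one in $z_i$.
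\end{proof}

The second part of the next result extends the tilting formula of Hofert (2020, Theorem~3.1).

\begin{proposition}[Right-truncated projective copulas]\label{prop:suff}
\leavevmode
\begin{enumerate}
\item Nested projective copulas are PET.
\item If $C$ is projective with coordinate $z$ and $\bt\in(0,1)^d$, then $C_{\bt}$ is projective with coordinate $u\mapsto z(C(\bt)u)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Let $C$ be projective. Put $z_0=z(C(\bu))$, $z_j=z(u_j)$ and $q=z_0Q-P$, and let subscripts of $q$ denote partial derivatives. On a dense open set, $q=0$ and $q_0=Q\ne0$, so that $q_j=-q_0\,\partial z_0/\partial z_j\ne0$. Fix all variables except $z_0,z_i,z_j$. As in Adler, Bobenko and Suris (2009, Section~2), consider
\begin{align*}
h_0=q_iq_j-qq_{ij},\qquad h_i=q_0q_j-qq_{0j},\qquad h_j=q_0q_i-qq_{0i}.
\end{align*}
Since $q$ is multi-affine, $h_k$ depends only on $z_k$ for $k=0,i,j$. Dividing $\mathrm dq=0$ by $q_0q_iq_j$ gives
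\begin{align*}
\frac{\mathrm dz_0}{h_0(z_0)}+\frac{\mathrm dz_i}{h_i(z_i)}+\frac{\mathrm dz_j}{h_j(z_j)}=0.
\end{align*}
Hence $\partial_iC/\partial_jC$ is locally a function of $u_i$ times a function of $u_j$. So \eqref{eq:H} holds on a dense set, and thus everywhere.

Next, \eqref{eq:nest} preserves hexagonality. If $i,j\in A$, then $\partial_iC/\partial_jC=\partial_iC_1/\partial_jC_1$. Otherwise, an $(i,j)$ section of $C$ is a reparametrized section of $C_0$. Proposition~\ref{prop:crit} now applies.

2) In \eqref{eq:trunc}, $z(C(\bt)u_j)$ is a M\"obius function of $z(x_j)$ by Lemma~\ref{lem:mob}. So $z(C(\bt)C_{\bt}(\bu))=z(C(\bx))$ is a M\"obius function of each $z(C(\bt)u_j)$, and the lemma applies again.
\end{proof}

\subsection{Examples}
\begin{example}[Correlated gamma frailties]\label{ex:gamma}
Let $R=(\rho_{ij})$ be a positive definite correlation matrix, let $2\lambda$ be a positive integer, and let $z(u)=u^{-1/\lambda}-1$. The gamma distribution of Krishnamoorthy and Parthasarathy (1951) has Laplace transform $\det(I+R\diag(\bm z))^{-\lambda}$. The frailty construction of Marshall and Olkin (1988) turns it into the regular copula
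\begin{align*}
C(\bu)=\det\bigl(I+R\diag(z(u_1),\dots,z(u_d))\bigr)^{-\lambda};
\end{align*}
see Bernardoff (2016) for copulas of this type. The determinant is multi-affine, so $C$ is projective. Its $(i,j)$ margin is $uv(1-\rho_{ij}^2(1-u^{1/\lambda})(1-v^{1/\lambda}))^{-\lambda}$. A decomposable copula has two equal bivariate margins. If $d\ge 3$ and the $\rho_{ij}^2$ are distinct, $C$ is therefore PET and indecomposable, and in particular not nested Archimedean.

Let $\bm s=(z(t_1),\dots,z(t_d))$ and $\Sigma=(R^{-1}+\diag(\bm s))^{-1}$. Since
\begin{align*}
\det(I+R\diag(\bm s+\by))=\det(I+R\diag(\bm s))\det(I+\Sigma\diag(\by)),
\end{align*}
truncation at $\bt$ replaces $R$ by the correlation matrix of $\Sigma$. Take $d=3$, all correlations equal to $\rho\in(0,1)$, and $\bt=(1,1,t_3)$. As $t_3\downarrow0$, the new $(1,2)$ correlation tends to $\rho/(1+\rho)$ and the new $(1,3)$ correlation tends to $0$. Here truncation destroys the exchangeability of $C$ but preserves that of all pairs.
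\end{example}

\begin{example}[A coordinate that passes through infinity]
For small $\varepsilon>0$, the implicit function theorem gives a solution $x_0=G(x_1,x_2,x_3)$ of
\begin{align*}
\sin(x_0-x_1-x_2-x_3)=\varepsilon\cos x_0\sin x_1\,(\sin x_2\cos x_3+2\cos x_2\sin x_3)
\end{align*}
on $\IR^3$ such that $G-x_1-x_2-x_3$ is periodic, vanishes on the axes and has $C^3$-norm $O(\varepsilon)$. Then $C(\bu)=\exp(-G(-\log u_1,-\log u_2,-\log u_3))$ is a regular copula with positive density. Dividing the equation by $\prod_{j=0}^3\cos x_j$ shows that $C$ is projective with $z(u)=\tan(-\log u)$. At the origin, $(G_{12},G_{13},G_{23})=(\varepsilon,2\varepsilon,0)$, so the bivariate margins are distinct and $C$ is indecomposable. By the uniqueness in Theorem~\ref{thm:main}, $z$ cannot be replaced by a real-valued coordinate.
\end{example}

\section{Hexagonal functions}\label{sec:hex}
Throughout this section, $F$ is a hexagonal function on a box. Our aim is to recover the Schwarzian derivative of the unknown coordinate $z_0$ from $F$.

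\subsection{Projective structures and the case of three variables}
For $i\ne j$, let
\begin{align*}
L_{ij}=\frac{D_i^3F_j}{F_j}=D_i^2\theta_{ij}+3\theta_{ij}D_i\theta_{ij}+\theta_{ij}^3.
\end{align*}
By \eqref{eq:comm}, the functions $h$ with $D_ih=D_jh$ form an algebra that is closed under $D_i$. It contains $\theta_{ij}$, so
\begin{align}
L_{ij}=L_{ji},\qquad D_iL_{ij}=D_jL_{ij}.\label{eq:Lsym}
\end{align}
From $\{F\}_i=\partial_i^2\log F_i-\frac12(\partial_i\log F_i)^2$ and $\partial_j\log F_i=D_iF_j$ we obtain $\partial_j\{F\}_i=F_i^2F_jL_{ij}$. Hence, for any smooth $S$,
\begin{align}
\partial_j\bigl(\{F\}_i+SF_i^2\bigr)=F_i^2F_j\,(L_{ij}+2S\theta_{ij}+D_jS).\label{eq:schw}
\end{align}
For distinct $i,j,k$, the symmetry of $\partial_j\partial_k\{F\}_i$ in $j,k$ reads
\begin{align}
D_kL_{ij}+(2\theta_{ik}+\theta_{jk})L_{ij}=D_jL_{ik}+(2\theta_{ij}+\theta_{jk})L_{ik}.\label{eq:K}
\end{align}
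When \eqref{eq:K} is summed over the cyclic permutations of $(i,j,k)$, the derivatives cancel by \eqref{eq:Lsym}. This leaves
\begin{align}
(\theta_{ik}-\theta_{jk})L_{ij}+(\theta_{ij}-\theta_{ik})L_{jk}+(\theta_{jk}-\theta_{ij})L_{ik}=0.\label{eq:col}
\end{align}
In other words, the three points $(\theta_e,L_e)$, $e\subset\{i,j,k\}$, are collinear.

\begin{definition}[Projective structure]
A \emph{projective structure} for $A\subseteq[d]$ on a set of points is a pair of smooth functions $(S,T)$ on that set with
\begin{align}
D_iS=T,\qquad L_{ij}+2S\theta_{ij}+T=0\qquad\text{for all distinct } i,j\in A.\label{eq:PS}
\end{align}
\end{definition}
Wherever the $\theta_e$, $e\subset A$, are not all equal, the second equation determines $S$ and $T$.

\begin{lemma}[Integration]\label{lem:int}
If $[d]$ has a projective structure on an open or compact box, then the conditions of Lemma~\ref{lem:mob} hold there for suitable $z_0,\dots,z_d$. If $F$ is a regular copula and the box is $(0,1)^d$, then $F$ is projective.
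\end{lemma}
\begin{proof}
By \eqref{eq:PS}, $S=s_0(F)$ for some $s_0$, and restricting to the main diagonal of the box shows that $s_0$ is smooth. By \eqref{eq:schw}, $\{F\}_i+SF_i^2$ is a function $s_i$ of $x_i$ alone. Choose $z_i$ with $\{z_i\}=s_i$ for $i=0,\dots,d$.

If $F$ is a copula, let $x_j\uparrow1$ for all $j\ne i$. Then $z_0(F)$ tends to $z_0(x_i)$. Cross-ratios of four distinct nearby points pass to the limit, so $z_0$ is locally a M\"obius function of $z_i$. Hence $s_i=s_0$, and we may take $z_i=z_0$.
\end{proof}

\begin{lemma}[Three variables]\label{lem:three}
On an open set where $\theta_{12},\theta_{13},\theta_{23}$ are distinct, $\{1,2,3\}$ has a projective structure.
\end{lemma}
\begin{proof}
Write $a_k=\theta_{ij}$ and $L_k=L_{ij}$ for $\{i,j,k\}=\{1,2,3\}$. By \eqref{eq:col}, there are unique smooth $S,T$ with $L_k+2Sa_k+T=0$ for all $k$. We must show that $\sigma_m=D_mS-T$ vanishes. Put
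\begin{align*}
E_{mk}=D_mL_k+2SD_ma_k+2Ta_k.
\end{align*}
Differentiating the equations for $S,T$ gives $E_{mk}+2a_k\sigma_m+D_mT=0$, so
\begin{align}
E_{mk}-E_{mm}=2(a_m-a_k)\sigma_m.\label{eq:E}
\end{align}
By \eqref{eq:J} and \eqref{eq:K},
\begin{align*}
D_3a_3-D_2a_2=a_1(a_2-a_3),\qquad D_3L_3-D_2L_2=2(T-Sa_1)(a_2-a_3).
\end{align*}
Thus $E_{33}=E_{22}$, and by symmetry all $E_{mm}$ agree. Also $E_{ik}=E_{jk}$ for $\{i,j,k\}=\{1,2,3\}$, by \eqref{eq:H} and \eqref{eq:Lsym}. Now \eqref{eq:E} yields $(a_i-a_k)\sigma_i=(a_j-a_k)\sigma_j$. Using this three times,
\begin{align*}
\sigma_1=\frac{a_2-a_3}{a_1-a_3}\cdot\frac{a_3-a_1}{a_2-a_1}\cdot\frac{a_1-a_2}{a_3-a_2}\,\sigma_1=-\sigma_1.
\end{align*}
Hence $\sigma_1=\sigma_2=\sigma_3=0$.
\end{proof}

\subsection{An arbitrary number of variables}
Different triples could have different projective structures. To compare them, consider the operator $\cL_SV=V'''+2SV'+S'V$ on functions of one variable $w$. It is covariant: if $\tilde w=f(w)$, $\tilde V\circ f=f'V$ and $S=(\tilde S\circ f)f'^2+\{f\}$, then $\cL_SV=f'^2\,(\cL_{\tilde S}\tilde V)\circ f$.

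\begin{lemma}[Three operators]\label{lem:ode}
Let $V_1,V_2,V$ be smooth functions without zeros on an interval, with $V_1,V_2$ linearly independent. Suppose that, for smooth $S,S_1,S_2$,
\begin{align*}
\cL_SV_1=\cL_SV_2=0,\qquad \cL_{S_1}V_1=\cL_{S_1}V=0,\qquad \cL_{S_2}V_2=\cL_{S_2}V=0.
\end{align*}
Then $\cL_SV=0$.
\end{lemma}
\begin{proof}
The claim is local, so by covariance we may assume $S=0$. Then $V_1,V_2$ are independent polynomials of degree at most two, and $S_1=\alpha/V_1^2$, $S_2=\beta/V_2^2$ for constants $\alpha,\beta$. If $\alpha\beta=0$, we are done. Otherwise consider
\begin{align*}
r=S_1-S_2=\frac{(\sqrt\alpha\,V_2-\sqrt\beta\,V_1)(\sqrt\alpha\,V_2+\sqrt\beta\,V_1)}{V_1^2V_2^2}.
\end{align*}
The two factors in the numerator are linearly independent over $\mathbb C$. As binary quadratic forms, they therefore have different zero sets in $\mathbb C\cup\{\infty\}$. Let $\zeta$ be a zero of exactly one of them. After a real M\"obius change of $w$, we may assume that $\zeta$ is finite. Then $r(\zeta)=0$ and $V_1(\zeta)V_2(\zeta)\ne0$.

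Subtracting the two equations for $V$ gives $h=V'/V=-r'/(2r)$. This rational function has a simple pole at $\zeta$ with residue $\nu<0$. The equation $\cL_{S_1}V=0$ becomes the identity of rational functions
\begin{align*}
h''+3hh'+h^3+2S_1h+S_1'=0.
\end{align*}
The coefficient of $(w-\zeta)^{-3}$ on the left is $\nu(\nu-1)(\nu-2)\neq0$, a contradiction.
\end{proof}

At a given point, regard $\theta_{ij}$ as the color of the edge $\{i,j\}$ of a complete graph. A set $B\subseteq A$ is a \emph{module} of $A$ if $\theta_{ik}=\theta_{jk}$ for all $i,j\in B$ and $k\in A\setminus B$. It is \emph{nontrivial} if $1<|B|<|A|$. We call $A$ \emph{prime} if $|A|\ge3$ and $A$ has no nontrivial module. This is an open condition on the point. A triple is prime exactly if its three colors are distinct.

We use the following case distinction from Ehrenfeucht and Rozenberg (1990). Let $A$ be prime and $l\notin A$. If $A\cup\{l\}$ has a nontrivial module, this module meets $A$ in a singleton or in $A$. So $l$ is then of one of the following \emph{types}:
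\begin{itemize}[itemsep=0mm,topsep=1mm]
\item a \emph{twin of $i\in A$}, meaning that $\theta_{kl}=\theta_{ki}$ for all $k\in A\setminus\{i\}$;
\item \emph{uniform}, meaning that $\theta_{kl}$ is the same for all $k\in A$.
\end{itemize}
The type is unique. A twin of both $i$ and $j$ would make $\{i,j\}$ a module of $A$, and a uniform twin of $i$ would make $A\setminus\{i\}$ a module of $A$.

A point is \emph{generic} if it has a neighborhood on which each difference $\theta_e-\theta_{e'}$ either vanishes identically or has no zeros. Generic points form a dense open set, and equalities of colors at such points may be differentiated. A \emph{monochromatic cut} of $B$ is a partition into two nonempty sets such that all edges between them have the same color.

\begin{lemma}[Colors at generic points]\label{lem:comb}
At a generic point, the following hold.
\begin{enumerate}
\item If $|B|\ge2$ and $B$ contains no prime triple, then $B$ has a monochromatic cut. In particular, every prime set contains a prime triple.
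\item Let $A\subseteq W$ be prime, and suppose that every $l\in W\setminus A$ is a twin or uniform. Let $B_i$ consist of $i\in A$ and its twins in $W$. Then each $B_i$ and $\bigcup_{i\in A}B_i$ are modules of $W$. If $A\ne W$, one of them is nontrivial.
\end{enumerate}
\end{lemma}
\begin{proof}
1) A theorem of Gallai (1967), see also Gy\'arf\'as and Simonyi (2004), states that a colored complete graph without three-colored triangles has a partition into at least two modules with at most two colors between the parts. A theorem of Seinsche (1974) states that a graph with at least two vertices and no induced path on four vertices is disconnected or has a disconnected complement. Apply it to the graph that one of the two colors defines on the parts. It then suffices to exclude the pattern
\begin{align*}
\theta_{12}=\theta_{23}=\theta_{34}=\alpha,\qquad\theta_{13}=\theta_{14}=\theta_{24}=\beta,\qquad\alpha\ne\beta.
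\end{align*}
Here \eqref{eq:H} shows that $\gamma=D_i(\alpha-\beta)$ is the same for $i=1,\dots,4$. Identity \eqref{eq:J} for $\{1,2,3\}$ gives $\gamma=\alpha(\beta-\alpha)$, and for $\{1,3,4\}$ it gives $\gamma=\beta(\beta-\alpha)$. Hence $\alpha=\beta$, a contradiction.

2) Let $l$ be a twin of $i$, and let $m\in W\setminus(A\cup B_i)$. It suffices to show that $\delta=\theta_{lm}-\theta_{im}$ vanishes. Subtracting \eqref{eq:J} for $\{k,i,m\}$ from \eqref{eq:J} for $\{k,l,m\}$ gives
\begin{align}
D_k\delta=-\theta_{km}\delta,\qquad k\in A\setminus\{i\}.\label{eq:delta}
\end{align}
Suppose that $m$ is a twin of $j\ne i$. Then also $\delta=\theta_{lm}-\theta_{lj}$, so by symmetry $D_k\delta=-\theta_{kl}\delta$ for $k\in A\setminus\{j\}$. Thus $(\theta_{ki}-\theta_{kj})\delta=0$ for all $k\in A\setminus\{i,j\}$. As $\{i,j\}$ is not a module of $A$, $\delta=0$.

Suppose that $m$ is uniform with color $\alpha$. For $k\in A\setminus\{i\}$, \eqref{eq:H} gives $D_k\alpha=D_m\alpha$, and \eqref{eq:J} gives $D_k\theta_{lm}=D_l\alpha-\theta_{ki}\delta$. Combined with \eqref{eq:delta}, this yields $\theta_{ki}\delta=D_l\alpha-D_m\alpha+\alpha\delta$, which does not depend on $k$. As $A\setminus\{i\}$ is not a module of $A$, $\delta=0$.
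\end{proof}

\begin{proposition}[Prime sets have projective structures]\label{prop:local}
On the open set where $[d]$ is prime, $[d]$ has a unique projective structure.
\end{proposition}
\begin{proof}
Locally, two edges with different colors determine smooth candidates for $S$ and $T$. By continuity, it suffices to prove existence near a generic point, on a neighborhood where the pattern of equal colors is constant. By Lemma~\ref{lem:comb}, $[d]$ can be reached from a prime triple by adding one index at a time, with all intermediate sets prime. Lemma~\ref{lem:three} covers the triple. So let $A$ and $A\cup\{l\}$ be prime, and let $(S,T)$ be a projective structure for $A$. We show that it is one for $A\cup\{l\}$.

For $i\in A$, put $M_i=L_{il}+2S\theta_{il}+T$. By \eqref{eq:col},
\begin{align*}
M_i(\theta_{jl}-\theta_{ij})=M_j(\theta_{il}-\theta_{ij})\qquad\text{for distinct }i,j\in A.
\end{align*}
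Suppose that $B=\{i\in A:M_i(\by)\neq0\}$ is nonempty at some point $\by$. For $i\in B$ and $j\in A\setminus B$ we have $\theta_{ij}=\theta_{jl}$, so $B$ is a module of $A$. If $B=\{i\}$, then $l$ is a twin of $i$, which is impossible. Hence $B=A$. It follows that $\theta_{il}\ne\theta_{ij}$ for all distinct $i,j\in A$, since equality would give $L_{il}=L_{ij}$ and thus $M_i=0$.

Partition $A$ into classes according to the value of $\theta_{il}$. There are at least two classes because $l$ is not uniform. Let $j,k$ lie outside the class of $i$. The triples $\{i,j,l\}$ and $\{i,k,l\}$ are prime, so they have projective structures by Lemma~\ref{lem:three}. Suppose that $\theta_{ij}\ne\theta_{ik}$, and parametrize the $i$th coordinate line through $\by$ by $w=F$. On this line, Lemma~\ref{lem:ode} applies to $V_1=F_j$, $V_2=F_k$ and $V=F_l$. It gives $F_lM_i=\cL_SF_l=0$, contrary to $i\in B$. So $\theta_{ij}=\theta_{ik}$. The complement of every class is therefore a module of $A$, and hence a singleton. This forces $|A|=2$, a contradiction. Thus all $M_i$ vanish.

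It remains to show that $\sigma=D_lS-T$ vanishes. Let $i,j\in A$ be distinct. By \eqref{eq:schw}, the function $\{F\}_i+SF_i^2$ has derivative $0$ in $x_j$ and derivative $F_i^2F_l\sigma$ in $x_l$. Hence $\partial_j(F_i^2F_l\sigma)=0$, that is
\begin{align*}
D_j\sigma+(2\theta_{ij}+\theta_{jl})\sigma=0.
\end{align*}
Since $A$ is prime, $\theta_{ij}$ is not the same for all $i\in A\setminus\{j\}$. Therefore $\sigma=0$.
\end{proof}

\subsection{From one point to the whole box}
Since $F$ is not assumed to be analytic, the continuation of the projective structure needs an argument. A smooth function is \emph{flat} at a point if it vanishes there together with all its derivatives.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $F$ be a hexagonal regular function on a box, and suppose that $[d]$ is prime at one point $\bx^0$. Then $[d]$ has a projective structure on the whole box. In particular, $F$ is a ratio of multi-affine polynomials in suitable projective coordinates. Moreover, the product $g$ of all differences $\theta_e-\theta_{e'}$ that are nonzero at $\bx^0$ is nowhere flat.
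\end{theorem}
\begin{proof}
Where $g\ne0$, the set $[d]$ is prime and has a projective structure $(S,T)$. Fix a factor $\theta_e-\theta_{e'}$ of $g$. By \eqref{eq:PS}, $S$ satisfies the linear equation
\begin{align}
\mathrm dS=-(L_e+2S\theta_e)\,\mathrm dF,\label{eq:lin}
\end{align}
whose coefficients are smooth on the whole box. Let $N$ be the open set on which $g$ is not flat.

\emph{Step 1: the structure extends to $N$.} Let $\by\in N$, and choose a direction $\bm v$ and $m\ge0$ with $\partial_{\bm v}^mg(\by)\ne0$. In a small cylinder around $\by$ with axis $\bm v$, the function $g$ has finitely many zeros on each line parallel to $\bm v$, all of finite order. Shrinking the base, we may assume that $g\neq0$ on one cross-section. Solve \eqref{eq:lin} along these lines, starting from $S$ on that cross-section. This gives a smooth function $\tilde S$ on the cylinder. The smooth function
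\begin{align*}
h=L_e-L_{e'}+2\tilde S(\theta_e-\theta_{e'})
\end{align*}
equals $2(\tilde S-S)(\theta_e-\theta_{e'})$ where $g\ne0$. Suppose that on one of the lines $\tilde S=S$ on one side of a zero of $g$. Along the line, $h$ is then flat at this zero, whereas $\theta_e-\theta_{e'}$ is not. So $\tilde S-S$ tends to $0$ from the other side. As it solves a homogeneous linear equation with bounded coefficients, it vanishes up to the next zero. Hence $\tilde S$ extends $S$. With $T=-L_e-2S\theta_e$, the identities \eqref{eq:PS} extend to $N$ by continuity.

\emph{Step 2: $N$ is the whole box.} Identify the box with $\IR^d$ and $\bx^0$ with $\bm0$. If $N\ne\IR^d$, there is a cube $K=[-r,r]^d$ that is not contained in $N$ but whose interior is. Solving \eqref{eq:lin} along rays from $\bm0$ gives a smooth function on $\IR^d$ that agrees with $S$ in the interior of $K$. So $[d]$ has a projective structure on the compact box $K$. By Lemmas~\ref{lem:int} and \ref{lem:mob}, $F$ becomes analytic on $K$ after smooth changes of its variables and of its value. These changes multiply $g$ by a function without zeros. Since $g(\bm0)\ne0$, the function $g$ is not flat at any point of $K$, a contradiction.
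\end{proof}

\section{Classification of pairwise exchangeable truncations}
\subsection{Characterization}
If $[d]$ is nowhere prime, it has a nontrivial module at every point. The next result, proved in Appendix~\ref{sec:app}, shows that for copulas one module serves at all points.

\begin{proposition}[A common module]\label{prop:module}
Let $C$ be a hexagonal regular copula with $d\ge3$. If $[d]$ is prime at no point of $(0,1)^d$, then some set is a nontrivial module of $[d]$ at every point of $(0,1)^d$.
\end{proposition}

\begin{theorem}[Classification]\label{thm:main}
For a regular copula $C$ of any dimension $d\ge2$, the following are equivalent.
\begin{enumerate}
\item All bivariate margins of all right-truncations of $C$ are exchangeable.
\item All bivariate margins of all right-truncations of $C$ are Archimedean.
\item $C$ is nested projective.
\end{enumerate}
If these conditions hold, $d\ge3$ and $C$ is indecomposable, then $C$ is projective and its coordinate $z$ is unique up to a M\"obius transformation.
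\end{theorem}
\begin{proof}
By Propositions~\ref{prop:crit} and \ref{prop:suff}, 1) and 2) are equivalent and follow from 3). We derive 3) from 1) by induction on $d$. For $d=2$, $C$ is Archimedean and hence projective. Let $d\ge3$. If $[d]$ is prime at some point, then $C$ is projective by Theorem~\ref{thm:rigid} and Lemma~\ref{lem:int}.

Otherwise, let $A$ be the module of Proposition~\ref{prop:module}. We use the separability argument of Leontief (1947). For $i,j\in A$ and $k\notin A$,
\begin{align}
\partial_k\log(\partial_iC/\partial_jC)=(\theta_{ik}-\theta_{jk})\,\partial_kC,\label{eq:sep}
\end{align}
and the right-hand side vanishes. So the sections $C(\cdot,\bu_{A^c})$ have parallel gradients. Their level sets are connected and thus coincide. The limit $C^A$ of these sections is constant on each level set. Every level set meets the diagonal of $(0,1)^A$, on which $C^A$ is strictly increasing. Hence $C(\bu)=C_0(C^A(\bu_A),\bu_{A^c})$ for a function $C_0$ that is continuous in its first argument. Fixing $i\in A$ and letting the other arguments in $A$ tend to $1$ shows that $C_0=C^{\{i\}\cup A^c}$. Both $C_0$ and $C^A$ are regular PET copulas of smaller dimension, so $C$ is nested projective.

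If $C$ is indecomposable and $d\ge3$, only the first case can occur. Let $z$ be any coordinate for $C$. By Lemma~\ref{lem:mob} and \eqref{eq:schw}, $S=\{z\}\circ C$ and $T=\{z\}'\circ C$ form a projective structure. It is determined by $C$ on the set where $g\ne0$, which is dense by Theorem~\ref{thm:rigid}. So $\{z\}$ is unique.
\end{proof}

\subsection{Exchangeable, extreme value and survival Gumbel copulas}\label{sec:cons}
The first corollary describes the regular copulas that show the behavior suggested in Hofert (2020, Example~A.2). They are the exchangeable projective copulas that are not Archimedean, such as the one at the end of Example~\ref{ex:gamma}.

\begin{corollary}[Exchangeable copulas]
Let $C$ be a regular exchangeable copula. Then $C$ is PET if and only if it is projective. All $C_{\bt}$ are exchangeable if and only if $C$ is Archimedean.
\end{corollary}
\begin{proof}
Suppose first that $C$ is hexagonal and that all $\theta_e$ coincide. By \eqref{eq:H}, their common value is a function $\vartheta(C)$. If $\eta'<0$ and $\eta''=-\vartheta\eta'$, then $\eta\circ C$ is a sum of univariate functions, so $C$ is Archimedean.

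If $C$ is PET and decomposable, \eqref{eq:sep} gives $\theta_{ik}\equiv\theta_{jk}$ for one triple, and by exchangeability for all triples. Then $C$ is Archimedean and hence projective. The first claim now follows from Theorem~\ref{thm:main}. If all $C_{\bt}$ are exchangeable, then $C$ is hexagonal. For $\bt\in(0,1)^d$, the functions $\theta_e$ of $C_{\bt}$ agree at $\bm1$, where they equal $C(\bt)\theta_e(\bt)$. So $C$ is Archimedean. The converse is Theorem~3.1 of Hofert (2020).
\end{proof}

\begin{corollary}[Extreme value copulas]
A regular extreme value copula is PET if and only if it is a Gumbel or nested Gumbel copula.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. Margins of extreme value copulas are extreme value copulas, and the bivariate Archimedean ones are Gumbel (Genest and Rivest, 1989). By induction, it remains to exclude an indecomposable PET extreme value copula $C$ with $d\ge3$.

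Let $z$ be its coordinate. The function $\ell(\bx)=-\log C(e^{-x_1},\dots,e^{-x_d})$ is homogeneous of degree one, so $z(u^c)$ is also a coordinate for every $c>0$. By uniqueness, the Schwarzian derivative $s$ of $z(e^{-x})$ satisfies $c^2s(cx)=s(x)$, and thus $s(x)=s(1)/x^2$. Up to a M\"obius transformation, $z(e^{-x})$ is therefore $\tan(p\log x)$, $\log x$ or $x^p$, with $p>0$.

As a function of $x_i\in(0,\infty)$, $\ell$ increases from a positive limit to $\infty$. We apply Lemma~\ref{lem:mob}. The first case is impossible because $\tan(p\log\ell)$ converges as $x_i\downarrow0$ and $\tan(p\log x_i)$ does not. In the second, $\log\ell$ would be affine in $\log x_i$ and hence unbounded below. In the third, $\ell^p$ is affine in each $x_i^p$, so it is linear in these variables by homogeneity. Then $C$ is a Gumbel copula, which is decomposable.
\end{proof}

\begin{corollary}[Survival Gumbel copulas]
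Let $C$ be a survival Gumbel copula with parameter greater than $1$ in dimension $d\ge2$. For Lebesgue almost all $\bt\in(0,1)^d$, no bivariate margin of $C_{\bt}$ is exchangeable.
\end{corollary}
\begin{proof}
The copula $C$ is regular, exchangeable and real-analytic on $(0,1)^d$. By Frank (1979), a bivariate Archimedean copula with an Archimedean survival copula is a Frank, independence or countermonotonicity copula. None of these has tail dependence, so the bivariate margins of $C$ are not Archimedean. By Proposition~\ref{prop:crit} and exchangeability, none of the analytic functions $(D_i-D_j)\theta_{ij}$ vanishes identically. Their zero sets are thus null sets, and the last claim of Proposition~\ref{prop:crit} completes the proof.
\end{proof}

\section{Conclusion}
We determined the regular copulas whose right-truncations all have exchangeable bivariate margins. By Theorem~\ref{thm:main}, they are the nestings of projective copulas, each of which is specified by one univariate function and finitely many coefficients. Projective copulas are closed under truncation at interior points, with a formula that extends Archimedean tilting, and their bivariate margins can all be different. Survival Gumbel copulas other than the independence copula do not belong to the class.

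Two questions are not addressed here. The first is the classification without regularity, where ordinal sums must also be considered. The second is which $z$, $P$ and $Q$, and which nestings, give $d$-increasing functions. Theorem~\ref{thm:main} starts from a copula and therefore does not require such a criterion.

\appendix
\section{Existence of a common module}\label{sec:app}
We prove Proposition~\ref{prop:module}, using the notation of Section~\ref{sec:hex} with $F=C$.

\medskip
\noindent\emph{Case 1: some set is prime at some point.}
Choose such a set $A$ of maximal size, prime at $\bx^0=(\bx^0_A,\bt^0)$. By assumption, $A\ne[d]$. Let $g$ be the product of the differences $\theta_e-\theta_{e'}$, $e,e'\subset A$, that are nonzero at $\bx^0$. Let $\Theta$ be the connected component containing $\bt^0$ of the open set
\begin{align*}
\{\bt\in(0,1)^{A^c}:g(\cdot,\bt)\not\equiv0\},
\end{align*}
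and put $X=(0,1)^A\times\Theta$. For $\bt\in\Theta$, apply Theorem~\ref{thm:rigid} to the section $C(\cdot,\bt)$ at a point where $g\neq0$. It shows that $g(\cdot,\bt)$ is nowhere flat. In particular, the generic points with $g\ne0$ are dense in $X$. At these points $A$ is prime, so by maximality every $l\notin A$ is a twin or uniform.

Fix $l\notin A$. For each type, consider the points of $X$ at which all differences defining that type are flat. These finitely many sets are closed in $X$, and by density they cover $X$. They are disjoint: at a common point of two of them, the argument for the uniqueness of types would make a factor of $g$ flat. Since $X$ is connected, the equalities of a single type hold for $l$ on all of $X$. By part 2) of Lemma~\ref{lem:comb} and continuity, one set is a nontrivial module of $[d]$ at every point of $X$.

It remains to show that $\Theta=(0,1)^{A^c}$. For each $l\notin A$, we define a vector field $Y_l$ on the whole cube.
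\begin{itemize}[itemsep=1mm,topsep=1mm]
\item If $l$ is a twin of $i$, let $Y_l=D_l-D_i$. Then $Y_l\theta_e=0$ on $X$ for all $e\subset A$. For $e=\{i,k\}$ this follows from $\theta_{ik}=\theta_{lk}$ and \eqref{eq:H}. For $i\notin e$ it follows by comparing \eqref{eq:J} for $e\cup\{l\}$ and $e\cup\{i\}$.
\item If $l$ is uniform, let $Y_l=D_l$ and $\alpha=\theta_{il}$ for some $i\in A$. By \eqref{eq:J} and \eqref{eq:H}, $Y_l\theta_e=D_l\alpha+\alpha^2-\alpha\theta_e$ on $X$ for all $e\subset A$.
\end{itemize}
In both cases, $Y_lg=c_lg$ on $X$ for a function $c_l$ that is smooth on the whole cube.

Suppose that a segment in $(0,1)^{A^c}$ starting at $\bt^0$ first leaves $\Theta$ at $\bt^1$. Then $g(\cdot,\bt^1)\equiv0$. The vector field $\sum_{l\notin A}(t_l^0-t_l^1)F_lY_l$ has constant $A^c$-component $\bt^0-\bt^1$. Its flow for a short time maps an open piece of the section over $\bt^1$ onto an open piece of a section over $\Theta$. Along this flow, $g$ solves a homogeneous linear equation with initial value $0$. So $g$ vanishes on the latter piece, although it is nowhere flat there. This contradiction completes Case 1.

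\medskip
\noindent\emph{Case 2: no set is prime at any point.}
Let $B\subseteq[d]$ with $|B|\ge2$. For a partition $\pi$ of $B$ into two nonempty sets, let $Z_\pi$ be the closure in $(0,1)^d$ of the set of generic points at which $\pi$ is a monochromatic cut. By part 1) of Lemma~\ref{lem:comb}, the $Z_\pi$ cover the cube. Any two cuts of a complete graph share an edge. So at each point $\bx$, all monochromatic cuts of $B$ have the same color $\beta_B(\bx)$. On $Z_\pi$ we have $\beta_B=\theta_e$ for any edge $e$ crossing $\pi$, and hence $\beta_B$ is continuous. Since the edges crossing $\pi$ connect $B$, \eqref{eq:H} and continuity give $D_i\theta_e=D_j\theta_e$ on $Z_\pi$ for all $i,j\in B$.

Consider a smooth curve on which $C$ and $\bx_{B^c}$ are constant. Every convergent sequence on it has a subsequence in a single $Z_\pi$, which then also contains the limit. The difference quotients of $\beta_B$ along this subsequence tend to $0$. So $\beta_B$ has derivative $0$ along the curve. As level sets are connected,
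\begin{align}
\beta_B(\bx)\quad\text{depends only on } C(\bx)\text{ and }\bx_{B^c}.\label{eq:beta}
\end{align}

In particular, $\beta_{[d]}=\alpha(C)$ for a continuous $\alpha$. Choose $\eta$ with $\eta'>0$ and $\eta''=-\alpha\eta'$. Then $G=\eta\circ C$ is twice continuously differentiable, and
\begin{align*}
G_{ij}=\eta'(C)F_iF_j\,(\theta_{ij}-\alpha(C)),\qquad i\ne j.
\end{align*}
Let $\Gamma(\bx)$ be the graph on $[d]$ whose edges are the pairs with $G_{ij}(\bx)\ne0$. Let $\Omega_B$ be the open set of points at which $B$ induces a connected subgraph of $\Gamma(\bx)$. Looking at a monochromatic cut shows that $\Omega_B=\{\beta_B\ne\alpha(C)\}$. In particular, $\Omega_{[d]}$ is empty. Call $B$ a \emph{block} if it is maximal under inclusion subject to $|B|\ge2$ and $\Omega_B\ne\emptyset$.

For a block $B$, the set $\Omega_B$ is invariant under two kinds of moves.
\begin{enumerate}
\item One may change $\bx_B$ while keeping $C(\bx)$ and $\bx_{B^c}$ fixed. This follows from \eqref{eq:beta}.
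\item One may change $\bx_{B^c}$ arbitrarily. Indeed, by maximality, $G_{il}=0$ on $\Omega_B$ for $i\in B$ and $l\notin B$. So the $G_{ij}$, $i,j\in B$, are constant on any segment in $\Omega_B$ in direction $l$. By continuity, the end points of such a segment lie in $\Omega_B$ if they lie in the cube. As $\Omega_B$ is open, it contains the whole coordinate line.
\end{enumerate}

Distinct blocks $B,B'$ are disjoint. Suppose otherwise, and take $\bx\in\Omega_B$ and $\bx'\in\Omega_{B'}$. Raise $x_j$ to $\max\{x_j,x_j'\}$ for all $j\in B\cap B'$. Restore the value of $C$ by lowering one coordinate in $B\setminus B'$, which is possible because $C$ is grounded. The new point lies in $\Omega_B$. Treat $\bx'$ in the same way. The two points now agree on $B\cap B'$, so moves of the second kind lead to a point of $\Omega_B\cap\Omega_{B'}$. There $B\cup B'$ is connected, contrary to maximality.

Every edge of every $\Gamma(\bx)$ lies in a block. If a block $B$ exists, then $\theta_{il}\equiv\alpha(C)$ for all $i\in B$ and $l\notin B$, so $B$ is a nontrivial module everywhere. If there is no block, all $\theta_e$ coincide and $\{1,2\}$ is such a module. \qed

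\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adler, V. E., Bobenko, A. I., and Suris, Yu. B. (2009). Discrete nonlinear hyperbolic equations. Classification of integrable cases. \emph{Functional Analysis and Its Applications}, 43, 3--17.

Ahmadi Javid, A. (2009). Copulas with truncation-invariance property. \emph{Communications in Statistics -- Theory and Methods}, 38, 3756--3771.

Bernardoff, P. (2016). Laplace copulas of multifactor gamma distributions are new generalized Farlie--Gumbel--Morgenstern copulas. arXiv:1611.07242.

Blaschke, W. and Bol, G. (1938). \emph{Geometrie der Gewebe}. Springer.

Charpentier, A. and Segers, J. (2007). Lower tail dependence for Archimedean copulas: characterizations and pitfalls. \emph{Insurance: Mathematics and Economics}, 40, 525--532.

Ehrenfeucht, A. and Rozenberg, G. (1990). Primitivity is hereditary for 2-structures. \emph{Theoretical Computer Science}, 70, 343--358.

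Frank, M. J. (1979). On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$. \emph{Aequationes Mathematicae}, 19, 194--226.

Gallai, T. (1967). Transitiv orientierbare Graphen. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18, 25--66.

Genest, C. and Rivest, L.-P. (1989). A characterization of Gumbel's family of extreme value distributions. \emph{Statistics \& Probability Letters}, 8, 207--211.

Gy\'arf\'as, A. and Simonyi, G. (2004). Edge colorings of complete graphs without tricolored triangles. \emph{Journal of Graph Theory}, 46, 211--216.

Hofert, M. (2020). Right-truncated Archimedean and related copulas. arXiv:2006.10107.

Juri, A. and W\"uthrich, M. V. (2002). Copula convergence theorems for tail events. \emph{Insurance: Mathematics and Economics}, 30, 405--420.

Krishnamoorthy, A. S. and Parthasarathy, M. (1951). A multivariate gamma-type distribution. \emph{Annals of Mathematical Statistics}, 22, 549--557.

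Leontief, W. (1947). A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. \emph{Bulletin of the American Mathematical Society}, 53, 343--350.

Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. \emph{Journal of the American Statistical Association}, 83, 834--841.

Oakes, D. (1989). Bivariate survival models induced by frailties. \emph{Journal of the American Statistical Association}, 84, 487--493.

Oakes, D. (2005). On the preservation of copula structure under truncation. \emph{Canadian Journal of Statistics}, 33, 465--468.

Ovsienko, V. and Tabachnikov, S. (2005). \emph{Projective Differential Geometry Old and New}. Cambridge University Press.

Pereira, J. V. and Pirio, L. (2015). \emph{An Invitation to Web Geometry}. Springer.

Seinsche, D. (1974). On a property of the class of $n$-colorable graphs. \emph{Journal of Combinatorial Theory, Series B}, 16, 191--193.
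\endgroup

\end{document}
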